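# A Threshold for Identifiability in Persistent Cross Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent cross entropy (PCE) compares a student persistence diagram with a teacher diagram only at the teacher's points. We ask when a vanishing PCE loss forces the two diagrams to coincide. We work in the setting used for knowledge distillation: $H_0$ diagrams with $n$ lifetimes in $(0,L]$ and a Gaussian similarity of width $\eta$. With $R=L/\eta$, the answer changes at $n\asymp R^2$. Above $\Lambda R^2+O(\log R)$, where $\Lambda=6.476\ldots$, the $n$ scores underlying PCE determine the student, and every teacher with distinct lifetimes is the unique minimizer of its loss. A matching lower bound shows that $\Lambda$ is the exact constant for recovering the student from its scores. For $n\le cR^2$, an open set of teachers has at least $2^{\min\{n,\Omega(R/\sqrt{\log R})\}}$ students of zero loss. For odd $3\le n\le R^2/9$, such a student can lie at Wasserstein distance at least $8L/9$ from its teacher. The last construction also works at the batch size and bandwidth of the original PCE experiment.

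## 1 Introduction

Persistence diagrams record the scales at which the topological features of a data set appear and disappear (Edelsbrunner et al., 2002). A common way to use them in learning is to place a weighted Gaussian at each point, as in persistence-weighted kernels (Kusano et al., 2016) and persistence images (Adams et al., 2017). The resulting function determines the diagram if it is known everywhere. Quantitative limits of such representations were studied by Carrière and Bauer (2019).

Yeom and Jung (2026) evaluate this function only at the points of a reference diagram. From these *scores* they build an induced probability $p_T^S$, persistent cross entropy, and an entropy excess $\Delta H_T^S$. They prove that $\Delta H_T^S\le CW_1(D_T,D_S)^2$, and that $\Delta H_T^S=0$ exactly when the scores agree. They then minimize $\Delta H_T^S$ so that a student network reproduces a teacher's $H_0$ diagram. This application raises the question of whether their characterization can be strengthened to
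$$
\Delta H_T^S=0\quad\Longleftrightarrow\quad D_S=D_T. \tag{1}
$$

For diagrams with $n$ lifetimes, the left side is a system of $n$ nonlinear equations in $n$ unknowns. The closest uniqueness theorems we know use more measurements. Building on Schiebinger et al. (2018), Eftekhari et al. (2021) recover a nonnegative measure with $n$ atoms and unknown amplitudes from $2n+1$ Gaussian samples. Amir et al. (2023) separate multisets of at most $n$ real numbers with $2n+1$ generic analytic features. Hundrieser et al. (2025) identify uniformly weighted atoms from sufficiently many bins of a convolution. At least $n$ continuous features are always needed, and power sums attain this number (Zaheer et al., 2017; Wagstaff et al., 2019). PCE uses exactly this minimal number, and its features are Gaussians whose centers are dictated by the teacher.

We prove that $n$ Gaussian scores at arbitrary distinct centers suffice once $n$ exceeds an explicit threshold, and that this threshold is optimal up to an additive logarithm. Thus (1) holds above the threshold. We then construct counterexamples to (1) within a constant factor of it. Section 2 fixes the setting, Section 3 gives the threshold for the scores, and Section 4 treats the zeros of the loss. Section 5 works out an example at the parameters of Yeom and Jung. All proofs are in the appendix.

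## 2 Background and Setup

### 2.1 Teacher and Student Diagrams

Every finite $H_0$ feature of a Vietoris–Rips filtration is born at zero, so we identify a diagram with its multiset of lifetimes. Let $\mathcal D_n(L)$ be the set of nonempty diagrams with at most $n$ lifetimes, all in $(0,L]$. A **student** is any element of $\mathcal D_n(L)$. A **teacher** is an element with $n$ distinct lifetimes $t_1<\dots<t_n$. A mini-batch of $n+1$ distinct unit feature vectors gives a diagram in $\mathcal D_n(2)$.

### 2.2 Scores and Entropy Excess

We use the weight and similarity from the distillation experiment of Yeom and Jung (2026):
$$
g(s)=\frac{s}{1+s},\qquad \kappa(t,s)=e^{-\frac{(t-s)^2}{2\eta^2}}.
$$
The score of $D$ at $t$ is $\alpha_t(D)=\sum_{s\in D}\kappa(t,s)g(s)$. The vector of score differences has entries
$$
\delta_T^S(t_i)=\alpha_{t_i}(D_S)-\alpha_{t_i}(D_T).
$$
Fix $\tau>0$ and put $p_T(t_i)=t_i/\sum_jt_j$. The induced probability is
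$$
p_T^S(t_i)=e^{-\delta_T^S(t_i)^2/(2\tau^2)}p_T(t_i),
$$
with the remaining mass placed on an unexplained event. The entropy excess, which serves as the loss, is
$$
\Delta H_T^S=\operatorname{KL}(p_T\Vert p_T^S)=\frac1{2\tau^2}\sum_{i=1}^np_T(t_i)\,\delta_T^S(t_i)^2 .
$$
The explained-mass variant $\Delta H_T^{S,\mathrm{EM}}$ is the same divergence after $p_T^S$ has been renormalized on $D_T$.

## 3 Recovering a Diagram from Its Scores

Throughout, $R=L/\eta$.

**Definition 1.** Let $\mu=2.093\ldots$ be the solution of $2\log\mu=1+1/\mu$. Set
$$
\Lambda=\mu(1+\mu)=\frac{(1+\mu)^2}{2\log\mu}=6.476\ldots,
\qquad
N(r)=\Lambda r^2+\log_2(2+6\eta r+16r^2).
$$

**Theorem 1.** *The score differences satisfy the following properties.*

*(i) If $n\ge N(R)$, then for every teacher the map $D_S\mapsto\delta_T^S$ is injective on $\mathcal D_n(L)$.*

*(ii) For each $L$ there is a constant $C_L$ with the following property. If $R\ge C_L$ and*
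$$
1\le n\le\Lambda R^2-C_L\log R,
$$
*then some teacher has two different students, each with $n$ lifetimes, such that $\delta_T^S=\delta_T^{S'}$ and hence $p_T^S=p_T^{S'}$.*

Appendices A.2 and A.3 contain the proof.

For fixed $L$, the threshold is therefore $\Lambda R^2+O(\log R)$. Part (i) requires no separation between lifetimes, and it allows the student's lifetimes to be far from all of the teacher's. The induced probability records exactly the numbers $|\delta_T^S(t_i)|$. Above the threshold, it and $n$ signs thus determine the student.

## 4 Zeros of the Entropy Excess

### 4.1 Uniqueness Above the Threshold

**Theorem 2.** *Suppose that $n\ge N(R)$. Then (1) holds for every teacher and every student. Moreover, the teacher is the only stationary point of $(s_1,\dots,s_n)\mapsto\Delta H_T^S$ with $0<s_1<\dots<s_n\le L$.*

Appendix A.2 contains the proof.

### 4.2 Spurious Students Below the Threshold

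Theorem 1(ii) does not by itself refute (1), because neither of its students need be the teacher. Our next result shows that the order $R^2$ is also necessary for (1).

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for each $L$ and all sufficiently large $R$. For every $1\le n\le cR^2$, there is a nonempty open set of teachers, each of which has at least*
$$
2^{\min\{n,\ \lfloor R/(20\sqrt{\log R})\rfloor\}}
$$
*different students with $n$ lifetimes and $\Delta H_T^S=0$.*

Appendix A.5 contains the proof.

Consequently, for large $n$, shrinking the bandwidth by a constant factor around $L/\sqrt n$ changes the worst-case number of global minimizers from one to $2^{\Omega(\sqrt{n/\log n})}$. The students in Theorem 3 are close to their teacher. A second construction gives a distant one.

**Theorem 4.** *For each $L$, all sufficiently large $R$, and every odd $n$ with $3\le n\le R^2/9$, there are a teacher with all lifetimes at most $L/9$ and a student with $n$ lifetimes, one of them equal to $L$, such that*
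$$
\Delta H_T^S=0,\qquad W_1(D_T,D_S)\ge \frac{8L}{9}.
$$

Here $W_1$ is taken in birth–persistence coordinates, as by Yeom and Jung. Appendix A.6 contains the proof.

### 4.3 Limits of the Setting

No bandwidth allows Theorem 2 to be extended to larger students, to variable births, or to the explained-mass loss.

**Proposition 1.** *Fix any $n$, $L$ and $\eta$. For almost every teacher, there are diagrams $D_S\ne D_T$ of each of the following kinds.*

*(i) $D_S\in\mathcal D_{n+1}(L)$ and $\Delta H_T^S=0$.*

*(ii) $D_S$ has $n$ points with positive births, and $\Delta H_T^S=0$ for the planar Gaussian similarity with scales $\sigma_\ell=\eta$ and any fixed $\sigma_b$.*

*(iii) $D_S\in\mathcal D_n(L)$ and $\Delta H_T^{S,\mathrm{EM}}=0$, although $\Delta H_T^S>0$.*

Appendix A.7 contains the proof.

## 5 An Example at the Distillation Parameters

The CIFAR-100 experiment of Yeom and Jung (2026) has $n=63$, $L=2$ and $\eta=0.074140072$. Here $R\approx26.98$, so the guarantee of Theorem 2 begins at a batch size of about $4{,}730$.

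At $n=63$ the equivalence (1) is false. We apply Lemma 3 of Appendix A.6 with $r=2.835$, $h=0.045$ and $x=25$. Its hypotheses hold with room to spare:

| Requirement | Left side | Right side |
|---|---|---|
| $n-1\ge N(r)$ | $62$ | $<60$ |
| $x\ge7r$ | $25$ | $<20$ |
| Inequality (6) | $>277$ | $<439-196+16=259$ |

We obtain a teacher whose $63$ lifetimes are all below $0.211$, and a student with $63$ lifetimes, one of which exceeds $1.85$. The entropy excess and the unexplained mass are both exactly zero.

These are worst-case statements about exact zeros. The shortest lifetime of this teacher, like that in Theorem 4, is extremely small, and we do not claim that training produces such diagrams. In Theorem 3, by contrast, all teacher lifetimes and gaps are at least $\eta/(80R^3)$. Finally, $\Lambda$ is proved optimal only for Theorem 1. For (1) we have determined the order of the threshold, and its exact constant remains open.

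### AI use statement

This paper, including its proofs, was written by an AI system. The numbers in Section 5 were evaluated from the displayed formulas without running code.

## Appendix A. Proofs

From now on lifetimes are measured in units of $\eta$, so they lie in $(0,R]$. Put
$$
\beta=\frac1\eta=\frac RL,\qquad g_\eta(s)=\frac s{s+\beta},\qquad f_t(s)=g_\eta(s)e^{-(s-t)^2/2},\qquad \omega(s)=g_\eta(s)e^{-s^2/2}.
$$
For $0\le t_1<\dots<t_n$, define
$$
U=\operatorname{span}\{f_{t_i}\}=\omega\cdot\operatorname{span}\{e^{t_is}\},\qquad
\Psi(s_1,\dots,s_n)=\Big(\sum_jf_{t_i}(s_j)\Big)_{i=1}^n .
$$
Since $f_t(0)=0$, we may pad a student with zeros and regard it as a nondecreasing vector $s\in[0,R]^n$. Then $\delta_T^S=\Psi(s)-\Psi(t)$.

### A.1 Counting critical points

The following lemma is the main technical step.

**Lemma 1.** *Let $r>0$, $0\le t_1<\dots<t_n\le r$ and $0\ne f\in U$.*

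*(i) If $n\ge N(r)$, then $f'$ has at most $n-1$ zeros in $[0,r]$.*

*(ii) If $n-1\ge N(r)$ and $f(x)=0$ for some $x\ge7r$, then $f'$ has at most $n-2$ zeros in $[0,r]$.*

*Proof.* In case (i), set $V=U$, $m=n$ and $x=\infty$, with $1/x=0$. In case (ii), set $V=\{f\in U:f(x)=0\}$ and $m=n-1$. In both cases $\dim V=m\ge N(r)$. We first prove a two-point statement.

**Claim.** Let $k,d\ge0$, $k+d=m$ and $0<b\le r$. If $f\in V$ and $f'$ vanishes to order at least $k$ at $0$ and at least $d$ at $b$, then $f=0$.

*Step 1: passing to the variable $t$.* Write $f=\omega E$. Since $\omega$ has a simple zero at $0$, the conditions on $E$ are
$$
E^{(j)}(0)=0\quad(0\le j<k),\qquad (\omega E)^{(j)}(b)=0\quad(1\le j\le d),
$$
together with $E(x)=0$ in case (ii). These are $n$ linear conditions on an $n$-dimensional space. Suppose that they have a nonzero solution. Then a nontrivial combination of the $n$ functionals annihilates every $e^{t_is}$. In other words,
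$$
Q(t)=\pi(t)+\ell(e^{ts})+a_0e^{xt},\qquad \ell(E)=\sum_{j=1}^da_j(\omega E)^{(j)}(b),
$$
vanishes at $t_1,\dots,t_n$. Here $\pi$ is a polynomial of degree less than $k$, and the last term of $Q$ is absent in case (i).

Let $M(s)=s^k(1-s/x)$. The operator $M(\partial_t)$ is a product of $n-d$ real first-order factors, and it annihilates $\pi(t)+a_0e^{xt}$. If $a_1,\dots,a_d$ all vanished, $Q$ would be a nonzero solution of $M(\partial_t)Q=0$. By Rolle's theorem it would have fewer than $n-d$ zeros, which is impossible.

Hence some $a_j$ with $j\ge1$ is nonzero. Since $\omega(b)M(b)\neq0$,
$$
M(\partial_t)Q(t)=\ell\big(M(s)e^{ts}\big)=e^{bt}P(t)
$$
for a nonzero polynomial $P$ of degree at most $d$. By Rolle's theorem again, $P$ has at least $d$ zeros in $[0,r]$. After scaling the combination, we have
$$
P(t)=\prod_{i=1}^d(y_i-t),\qquad y_i\in[0,r].
$$

*Step 2: an integral identity.* Let $Z$ be standard normal, let $G$ be an independent exponential variable of mean one, and put $Y=Z+G/x$. Let $\nu_0$ be the unit mass at $0$, and let $\nu_j(du)=u^{j-1}du/(j-1)!$ on $(0,\infty)$ for $j\ge1$. With $\nu=\nu_k+\beta\nu_{k+1}$ and $0<s<x$,
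$$
\frac1{\omega(s)M(s)}=\big(s^{-k}+\beta s^{-k-1}\big)\frac{e^{s^2/2}}{1-s/x}=\mathbb E\int e^{s(Y-u)}\nu(du). \tag{2}
$$
A Laplace transform may be differentiated under the integral inside its interval of convergence. We multiply (2) by $M(s)$, apply $\ell$, and use $\ell(1/\omega)=0$. This gives
$$
0=\mathbb E\int e^{-b(u-Y)}\prod_{i=1}^d(y_i+u-Y)\,\nu(du)=I_++I_-, \tag{3}
$$
where $I_+$ is the contribution of $u\ge Y$ and $I_-$ is that of $u<Y$.

*Step 3: the integral is positive.* The integrand of $I_+$ is nonnegative. We keep only the measure $\beta\nu_{k+1}$ and the event $Y\ge0$, which has probability at least $1/2$. Substituting $u=Y+v$ gives
$$
I_+\ge\frac\beta2\int_0^\infty v^de^{-bv}\frac{v^k}{k!}\,dv\ge\frac{\beta\,m!}{2\,k!\,r^{m+1}}.
$$
Put $X=\max\{Y,r\}$. For $0\le u<Y$ we have $|y_i+u-Y|\le X$. Also $\nu(\{u<Y\})\le X^k(1+\beta X)/k!$. Therefore
$$
|I_-|\le\frac1{k!}\,\mathbb E\big[X^m(1+\beta X)e^{rX}\big].
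$$
Set $A=(1+\mu)r$, so that $3r<A<3.1r$ and $x>2A$. The inequality $(rX)^m/m!\le\mu^{-m}e^{\mu rX}$ yields
$$
\frac{|I_-|}{I_+}\le2r\mu^{-m}\,\mathbb E\big[(\eta+X)e^{AX}\big].
$$
We have $\mathbb Ee^{AY}=e^{A^2/2}/(1-A/x)\le2e^{A^2/2}$. Tilting the law of $Y$ by $e^{AY}$ gives the law of $A+Z+G/(x-A)$, whose positive part has mean at most $A+\frac12+\frac1A$. Since $Ar\le A^2/2$,
$$
\mathbb E\big[(\eta+X)e^{AX}\big]\le(\eta+r)e^{Ar}+\mathbb E\big[(\eta+Y_+)e^{AY}\big]\le e^{A^2/2}\Big(3\eta+r+2A+1+\frac2A\Big).
$$
The last parenthesis, multiplied by $2r$, is at most
$$
6\eta r+14.4r^2+2r+\tfrac43\le2+6\eta r+16r^2 .
$$
Finally, $e^{A^2/2}=\mu^{\Lambda r^2}$, $\mu>2$ and $m\ge N(r)$. Hence
$$
\frac{|I_-|}{I_+}\le\mu^{\Lambda r^2-m}(2+6\eta r+16r^2)<1.
$$
This contradicts (3) and proves the claim.

*Step 4: from two points to arbitrary zeros.* This reduction is classical (Coppel, 1971). We use the criterion of Pólya (1922): if the Wronskians $W(v_1,\dots,v_j)$, $1\le j\le d$, of smooth functions have no zeros on an interval, then every nontrivial combination of $v_1,\dots,v_d$ has at most $d-1$ zeros there.

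The space $V'=\{f':f\in V\}$ has dimension $m$, because $f(0)=0$ on $V$. By the claim with $d=0$, it has a basis $u_0,\dots,u_{m-1}$ in which $u_j$ vanishes to order exactly $j$ at $0$. The other cases of the claim say that $W(u_k,\dots,u_{m-1})$ has no zero in $(0,r]$ for each $k<m$.

A nonzero element of $V'$ that vanishes to order exactly $k\ge0$ at $0$ lies in the span of $u_k,\dots,u_{m-1}$. Pólya's criterion, applied to $u_{m-1},\dots,u_k$, allows it at most $m-k-1$ zeros in $(0,r]$. It thus has at most $m-1$ zeros in $[0,r]$. ∎

The next lemma is a standard argument for Chebyshev systems (Karlin and Studden, 1966). Steinig (1971) used this kind of argument for power sums.

**Lemma 2.** *Let $V\subset C^1[0,r]$ have dimension $m$, and suppose that $f'$ has at most $m-1$ zeros for each nonzero $f\in V$. Let $s\neq\tilde s$ be nondecreasing vectors in $[0,r]^n$ with $\sum_jf(s_j)=\sum_jf(\tilde s_j)$ for all $f\in V$. Then the sequence $(s_j-\tilde s_j)_j$, with zeros omitted, has at least $m$ sign changes.*

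*Proof.* The step function
$$
\chi(z)=\sum_j\big(\mathbf 1_{z<s_j}-\mathbf 1_{z<\tilde s_j}\big)
$$
is nonzero and satisfies $\int\chi f'=0$ for $f\in V$. Because both vectors are sorted, summands of opposite signs are nonzero on disjoint intervals, which are ordered as their indices.

Suppose that there are fewer than $m$ sign changes. Then $\{\chi\ne0\}$ splits into consecutive sets $B_1<\dots<B_m$ of positive measure, with $\chi$ of constant sign on each. For a basis $v_1,\dots,v_m$ of $V$,
$$
\det\Big(\int_{B_j}\chi v_i'\Big)_{i,j}=\int_{B_1\times\dots\times B_m}\det\big(v_i'(z_j)\big)\prod_j\chi(z_j)\,dz .
$$
The determinant inside the integral never vanishes on the connected set of increasing tuples, so the right side is nonzero. But the columns on the left sum to zero, a contradiction. ∎

### A.2 Proofs of Theorem 1(i) and Theorem 2

Suppose that $\Psi(s)=\Psi(\tilde s)$ with $s\ne\tilde s$. Lemmas 1(i) and 2, with $V=U$ and $r=R$, give $n$ sign changes in a sequence of length $n$. This is impossible, which proves Theorem 1(i). Since $\Delta H_T^S=0$ exactly when $\Psi(s)=\Psi(t)$, the equivalence (1) follows.

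For the stationary points, note that
$$
\partial_{s_j}\Delta H_T^S=\tau^{-2}f'(s_j),\qquad f=\sum_ip_T(t_i)\delta_T^S(t_i)f_{t_i}\in U .
$$
If this derivative vanishes at $n$ distinct points $s_j$, then $f=0$ by Lemma 1(i). The $f_{t_i}$ are linearly independent, so $\delta_T^S=0$ and $D_S=D_T$. ∎

### A.3 Proof of Theorem 1(ii)

An injective continuous map from a connected open subset of $\mathbb R^n$ to $\mathbb R^n$ has constant local degree (Lloyd, 1978). It therefore suffices to find a teacher for which the Jacobian determinant of $\Psi$ takes both signs on $\Sigma=\{0<s_1<\dots<s_n<R\}$.

For increasing tuples, this determinant has the sign of
$$
\mathcal J(t,s)=\frac{\det\big(\partial_z(\omega(z)e^{t_iz})|_{z=s_j}\big)}{\prod_{i<j}(t_j-t_i)(s_j-s_i)} .
$$
By divided differences, $\mathcal J$ extends continuously to tuples with repeated entries. We show that $\mathcal J(0,\cdot)$ takes both signs on $\overline\Sigma$. Every teacher close enough to $0$ then has the required property.

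*The sign at a confluent point.* Choose $k\in\{0,1\}$ so that $d=n-k$ is odd. Let $s^b$ consist of $k$ zeros followed by $d$ copies of $b\in(0,R]$. Define polynomials $q_j$ by
$$
\partial_z^j\big(z^k\omega(z)e^{tz}\big)\big|_{z=b}=e^{bt}q_j(t),\qquad1\le j\le d .
$$
Each $q_j$ has degree $j$ and positive leading coefficient.

Up to a positive factor, $\mathcal J(0,s^b)$ is the Wronskian at $t=0$ of the functions $\partial_z^j(\omega(z)e^{tz})|_{z=b}$, $1\le j\le d$, preceded by the constant $\omega'(0)>0$ when $k=1$. In both cases it is a positive multiple of
$$
W=\det\big(q_j^{(i-1)}(0)\big)_{i,j=1}^d .
$$
With $\nu=\nu_k+\beta\nu_{k+1}$, put $\mathcal M(q)=\mathbb E\int e^{b(Z-u)}q(Z-u)\,\nu(du)$. Identity (2) with $x=\infty$ gives $\mathcal M(q_j)=0$, and clearly $\mathcal M(1)>0$.

Consider the $d+1$ functionals $\mathcal M(q),q(0),\dots,q^{(d-1)}(0)$. Their determinant in the basis $1,q_1,\dots,q_d$ is $\mathcal M(1)W$. In the monomial basis it is a positive multiple of $(-1)^d\mathcal M(t^d)$. The change of basis has positive determinant, so $\mathcal J(0,s^b)$ has the sign of
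$$
I(b)=\int_{\mathbb R}v^de^{-bv}\varrho(v)\,dv,\qquad\varrho=\Phi_k+\beta\Phi_{k+1}.
$$
Here $\Phi_0$ is the standard normal density and $\Phi_{j+1}(v)=\int_{-\infty}^v\Phi_j$. Since $d$ is odd, the part $I_+(b)$ over $v>0$ is positive and the part $I_-(b)$ over $v<0$ is negative. As $b\downarrow0$, the first tends to infinity and the second stays bounded. It remains to prove that $I(R)<0$.

*The sign at $b=R$.* For $v\ge0$ we have $\varrho(v)\le(1+\beta)(1+v)^k$. Using $n!\le e\sqrt n(n/e)^n$ and $\sqrt n\le3R$, we get
$$
I_+(R)\le(1+\beta)(1+R)\frac{n!}{R^{n+1}}=O_L(R^2)\Big(\frac n{eR}\Big)^n .
$$
Let $b_0=\sqrt{n/\Lambda}\le R$ and $v_0=(1+\mu)b_0\in[1,4R]$. For $v\in[v_0,v_0+1/R]$,
$$
\varrho(-v)\ge R^{-1}\Phi_0(v_0+2/R),\qquad v^d\ge v_0^n/(4R).
$$
Hence $|I_-(R)|\ge c'R^{-3}v_0^ne^{Rv_0-v_0^2/2}$ for an absolute constant $c'>0$.

Definition 1 gives $b_0v_0=n/\mu$ and $v_0^2/2=n\log\mu$, and so
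$$
\Big(\frac{eb_0v_0}n\Big)^ne^{b_0v_0-v_0^2/2}=e^{n(1+1/\mu-2\log\mu)}=1 .
$$
Since $R\ge b_0$, it follows that
$$
\frac{|I_-(R)|}{I_+(R)}\ge c_LR^{-5}e^{(R-b_0)v_0}
$$
for some $c_L>0$. If $b_0<R/2$, the exponent is at least $R/2$. Otherwise $v_0\ge R+b_0$, and the exponent is at least $R^2-n/\Lambda\ge(C_L/\Lambda)\log R$. For large enough $C_L$ the ratio exceeds one in both cases. ∎

### A.4 A test function

Both remaining constructions use an arithmetic progression. For $n\ge3$, $h>0$ and $0\le a\le h/3$, set
$$
t_j=a+(j-1)h,\qquad r=nh,\qquad\bar t=\frac{t_1+t_n}2\le\frac r2,
$$
and define
$$
F(s)=g_\eta(s)e^{-(s-\bar t)^2/2}\prod_{i=2}^n\frac2h\sinh\frac{h(s-t_i)}2 .
$$
The product expands into $2^{n-1}$ terms of the form $\pm h^{1-n}e^{(t_j-\bar t)(s-\bar t)+\theta}$, where $1\le j\le n$ and $|\theta|\le r^2/4$. Completing the square and using $|t_j-\bar t|\le r/2$ gives
$$
F=\sum_ic_if_{t_i}\in U,\qquad|c_i|\le(2/h)^{n-1}e^{3r^2/8}. \tag{4}
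$$
We will also use the elementary inequalities
$$
\Big|\frac2h\sinh\frac{hy}2\Big|\ge|y|,\qquad p!\,q!\ge\frac{(p+q)!}{2^{p+q}} . \tag{5}
$$

### A.5 Proof of Theorem 3

Take $R$ large in terms of $L$, so that in particular $\eta\le1$, and assume $c\le1$. Let $m_0=\lfloor R/(20\sqrt{\log R})\rfloor$. Put $m=n$ if $n\le m_0+2$, and $m=m_0$ otherwise. The teacher consists of $m$ isolated lifetimes and a cluster of $n_0=n-m$ lifetimes. Either $n_0\ge3$, or $n_0=0$ and everything concerning the cluster is omitted.

*Step 1: the cluster.* Use Appendix A.4 with $n_0$ in place of $n$ and
$$
r=\frac{\sqrt{n_0}}{20}\le\frac R{20},\qquad h=\frac r{n_0},\qquad a=\frac h{4n_0}\ge\frac1{80R^3}.
$$
Then $N(r)\le0.02n_0+\log_2(2+0.3\sqrt{n_0}+0.04n_0)\le n_0-1$.

Let $J=(f_{t_i}'(t_j))_{i,j\le n_0}$. By Lemma 1(i), determinants of this form of order $n_0$ or $n_0-1$ are nonzero for all pairs of increasing tuples in $[0,r]$. By connectedness, their sign depends only on the order. Thus $J$ is invertible and $J^{-1}$ has a checkerboard sign pattern. We bound it by testing on one alternating vector, a familiar device for totally positive matrices.

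We claim that $F'(t_j)$ has sign $(-1)^{n_0-j}$ and that
$$
|F'(t_j)|\ge g_\eta(a)e^{-r^2/8}(h/2)^{n_0-2}(n_0-2)! .
$$
For $j\ge2$ this follows directly from (5). For $j=1$, the value $F(a)$ has sign $(-1)^{n_0-1}$ and modulus at least $g_\eta(a)e^{-r^2/8}h^{n_0-1}(n_0-1)!$. Moreover, $\coth y\le1+1/y$ gives
$$
\frac{F'(a)}{F(a)}=\frac\beta{a(a+\beta)}+\frac{(n_0-1)h}2-\frac h2\sum_{i=1}^{n_0-1}\coth\frac{ih^2}2\ge\frac1{2a}-\frac{n_0}h=\frac{n_0}h .
$$
This proves the claim.

All terms in the sum $c_i=\sum_jF'(t_j)(J^{-1})_{ji}$ now have the same sign. By (4),
$$
|(J^{-1})_{ji}|\le\frac{(2/h)^{2n_0-3}e^{r^2/2}}{g_\eta(a)(n_0-2)!}.
$$
Since $(2/h)^2=1600n_0$ and $1/g_\eta(a)\le2\beta/a$, we obtain $\Vert J^{-1}\Vert_{\infty\to\infty}\le\beta e^{C_0n_0}$ for an absolute constant $C_0\ge1$. Take $c=1/(60C_0)$. For large $R$,
$$
\Vert J^{-1}\Vert_{\infty\to\infty}\le e^{R^2/30}.
$$

*Step 2: the isolated lifetimes.* For $1\le i\le m$, let
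$$
y_i=\frac R2+4(i-1)\sqrt{\log R}\le\frac{3R}4,\qquad\gamma_i=(\log g_\eta)'(y_i)\asymp_L\frac1R .
$$
Near $y_i$ we have $(\log g_\eta)''=O(R^{-2})$. Hence, for $|\theta|\le3$,
$$
\log\frac{f_{y_i}(y_i+\theta\gamma_i)}{f_{y_i}(y_i)}=\gamma_i^2\Big(\theta-\frac{\theta^2}2+O(R^{-2})\Big).
$$
Also $f_{y_i}(y_i)\asymp_L1$. At $\theta=-1,1,3$, the difference $f_{y_i}(y_i+\theta\gamma_i)-f_{y_i}(y_i)$ therefore has signs $-,+,-$ and modulus at least $c_LR^{-2}$, for some $c_L>0$.

*Step 3: one zero in each box.* Put $\rho=e^{-R^2/24}$, which is less than $a$ for large $R$. Consider students $(s_1,\dots,s_{n_0},z_1,\dots,z_m)$ with $|s_j-t_j|\le\rho$ and with each $z_i$ in a chosen one of the two intervals
$$
[y_i-\gamma_i,\ y_i+\gamma_i],\qquad[y_i+\gamma_i,\ y_i+3\gamma_i].
$$
This defines $2^m$ boxes of increasing tuples in $(0,R)^n$ with disjoint interiors.

Every teacher or student lifetime other than $y_i$ and $z_i$ is at distance at least $4\sqrt{\log R}-1$ from $y_i$. It contributes at most $R^{-7}$ to the score there. Thus
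$$
\delta_T^S(y_i)=f_{y_i}(z_i)-f_{y_i}(y_i)+O(R^{-5}),
$$
which has strictly opposite signs on the two faces where $z_i$ is extreme.

Each $y_i$ and $z_i$ contributes at most $e^{-(0.45R-1)^2/2}\le\rho^2$ to a score in the cluster. The functions $f_t''$ are bounded on $[0,\infty)$ by an absolute constant, because $\beta\ge1$. Taylor's formula gives
$$
J^{-1}\big(\delta_T^S(t_i)\big)_{i\le n_0}=s-t+O\big(R^2e^{R^2/30}\rho^2\big)=s-t+o(\rho).
$$
The $j$th coordinate therefore has strictly opposite signs on the faces $s_j=t_j\pm\rho$.

The Poincaré–Miranda theorem (Kulpa, 1997) states that a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if each coordinate has opposite signs on the corresponding pair of faces. Each of our boxes thus contains a student with $\delta_T^S=0$. It lies in the interior because the signs are strict, so these $2^m$ students are different. With $J$ and the boxes held fixed, the strict signs persist under small changes of the teacher. This gives the open set. ∎

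### A.6 Proof of Theorem 4

We first give a nonasymptotic criterion.

**Lemma 3.** *Let $n\ge3$ be odd, $r>0$ and $h=r/n$. Suppose that $n-1\ge N(r)$, $x\ge7r$, and*
$$
\frac{x(x-r)}2>(n-1)\log\frac{4\sinh(hx/2)}{h^2}-\log\big((n-1)!\big)+\log\frac{3n^2}{2g_\eta(h/3)} . \tag{6}
$$
*Then $\delta_T^S=0$ for some teacher with $n$ lifetimes in $(0,r]$ and some student consisting of $x$ and $n-1$ lifetimes in $(0,r]$.*

*Proof.* We give the lifetime $x$ a real multiplicity $\lambda$ and increase it from zero to one. With $t=t(a)$ as in Appendix A.4, consider the solutions $(a,s,\lambda)$ of
$$
\Psi(s)+\lambda\big(f_{t_i}(x)\big)_i=\Psi(t),\qquad s_1=0,\quad0\le a\le\frac h3,\quad|s_j-t_j|\le\frac h3. \tag{7}
$$
All entries of $s$ and $t$ lie in $[0,r]$, and both vectors are increasing. The only solution with $s=t$ is the trivial one, $a=\lambda=0$.

*Signs.* For any other solution, apply Lemmas 1(ii) and 2 with $V=\{f\in U:f(x)=0\}$. The sequence $s_j-t_j$ has $n-1$ sign changes, so it alternates strictly. Since $s_1-t_1=-a$, we get $a>0$, and $s_j-t_j$ has sign $(-1)^j$.

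For $j\ge2$ we have $F(t_j)=0$, while $F(s_j)$ has sign $(-1)^{n-j}(-1)^j=-1$. Also $F(s_1)=0$, $F(t_1)>0$ and $F(x)>0$. Testing (7) against $F\in U$ yields
$$
\lambda F(x)=|F(t_1)|+\sum_{j=2}^n|F(s_j)| . \tag{8}
$$
In particular, $\lambda>0$.

*The boundary.* Suppose that $|s_j-t_j|=h/3$ for some $j\ge2$. The distances from $s_j$ to the other points among $t_2,\dots,t_n$ are $(i+\frac13)h$ for $1\le i\le p$ and $(i-\frac13)h$ for $1\le i\le q$, where $p+q=n-2$. We have $\prod_{i\le q}(1-\frac1{3i})\ge\frac1{q+1}$ and $|s_j-\bar t|\le r/2$. Hence (5) gives
$$
|F(s_j)|\ge g_\eta(h/3)\,e^{-r^2/8}\,\frac2{3n^2}\Big(\frac h2\Big)^{n-1}(n-1)! .
$$
The same bound holds for $|F(t_1)|$ if $a=h/3$. On the other hand,
$$
F(x)\le e^{-(x-r/2)^2/2}\Big(\frac2h\sinh\frac{hx}2\Big)^{n-1}.
$$
By (6) and (8), either boundary condition forces $\lambda>1$.

*Continuation.* The solutions of (7) with $0\le\lambda\le1$ form a nonempty compact set. Choose one with the largest $a$. As just shown, it satisfies $a<h/3$ and $|s_j-t_j|<h/3$.

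The Jacobian of (7) in the variables $(s_2,\dots,s_n,\lambda)$ is invertible. Otherwise some nonzero $f\in U$ would satisfy $f(x)=0$ and $f'(s_2)=\dots=f'(s_n)=0$, contrary to Lemma 1(ii). If $\lambda<1$, the implicit function theorem would give a solution with larger $a$ and with $\lambda$ still below one. By (8) it would have $\lambda>0$, contradicting maximality.

Thus $\lambda=1$ and $a>0$. We take $D_T=\{t_1,\dots,t_n\}$ and $D_S=\{s_2,\dots,s_n,x\}$. ∎

To prove Theorem 4, we apply Lemma 3 with $x=R$. We may assume that $\eta\le1$.

For $3\le n\le29$, take $r=1/10$, so that $N(r)<2$. The left side of (6) is of order $R^2$ and the right side is $O_L(R)$. All hypotheses therefore hold for large $R$.

For $31\le n\le R^2/9$, take $r=\sqrt n/3\le R/9$. Then $N(r)\le0.72n+\log_2(3n)\le n-1$. Put $\xi=R/\sqrt n\ge3$. Since $(n-1)!\ge(n/e)^{n-1}$, the left side of (6) minus the right side is at least
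$$
n\phi(\xi)-O_L(\log R),\qquad\phi(\xi)=\frac{\xi(\xi-1/3)}2-\log\Big(36e\sinh\frac\xi6\Big).
$$
We have $\phi(3)>0.06$, and $\phi'(\xi)\ge\xi-1$ for $\xi\ge3$. Thus $\phi(\xi)\ge\xi^2/150$, so $n\phi(\xi)\ge R^2/150$ and (6) holds for large $R$.

In the original units, the teacher's lifetimes are at most $L/9$ and the student contains $L$. Matching this point to a teacher point or to the diagonal costs at least $8L/9$. ∎

### A.7 Proof of Proposition 1

The function $t\mapsto\det(f_{t_i}'(t_j))$ is real analytic on the connected set $\{0<t_1<\dots<t_n\}$. Take $t_i=iK$ with $K\to\infty$. The diagonal entries $g_\eta'(t_i)$ are of order $K^{-2}$, and the other entries decay faster than any power of $K$. The determinant is therefore not identically zero, so it is nonzero for almost every teacher.

For such a teacher with $t_n<R$, the map $\Psi$ is a local diffeomorphism at $t$. For small $\varepsilon>0$, each equation below has a solution $s$ near $t$.

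(i) Solve $\Psi(s)=\Psi(t)-(f_{t_i}(\varepsilon))_i$ and append the lifetime $\varepsilon$. Then $\delta_T^S=0$.

(ii) Solve $\Psi(s)=e^{\varepsilon^2/(2\sigma_b^2)}\Psi(t)$ and give every student point the birth $\varepsilon$, in the original units. This multiplies each student score by $e^{-\varepsilon^2/(2\sigma_b^2)}$, so $\delta_T^S=0$.

(iii) Solve $\Psi(s)=\Psi(t)+\varepsilon(1,\dots,1)$. Then $p_T^S=e^{-\varepsilon^2/(2\tau^2)}p_T$ on $D_T$, and renormalization returns $p_T$. Hence $\Delta H_T^{S,\mathrm{EM}}=0$, whereas $\Delta H_T^S=\varepsilon^2/(2\tau^2)>0$. ∎
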